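# On the Number of Ratios Needed for Robust Fractional 0-1 Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehmanchi, Gillen, Gómez, and Prokopyev showed that a single-ratio robust fractional 0-1 program reduces to polynomially many nominal single-ratio problems over the same feasible set. Their result covers disjoint budgeted uncertainty and three joint variants. We determine how far it extends to a fixed number $m$ of ratios when the feasible set is accessed only through an exact nominal solver. Under the three joint sets, it extends to two ratios and no further. For every fixed $m\ge3$, finding a robust optimal solution in $n$ variables requires $2^{\Omega(n^{1/5})}$ calls to an $m$-ratio solver in the worst case. This holds for adaptive randomized algorithms, even if only one ratio is uncertain, its budget is one, and the coefficients have $O(n^{2/5})$ bits. In contrast, polynomially many calls to an $(m+1)$-ratio solver suffice. Under disjoint uncertainty, no additional ratio is needed for any fixed $m$.

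**Keywords:** fractional 0-1 programming • robust optimization • budgeted uncertainty • oracle complexity

## 1. Introduction

Much of the appeal of budgeted uncertainty is that a solver for the nominal problem can also solve the robust one. We ask whether this remains true for sums of ratios. The nominal fractional 0-1 program is

$$\max_{x\in X}\ \sum_{i=1}^m\frac{a_{i0}+\sum_j a_{ij}x_j}{b_{i0}+\sum_j b_{ij}x_j},\tag{FP}$$

where $\emptyset\ne X\subseteq\{0,1\}^n$. Its robust counterpart for an uncertainty set $\mathcal U$ is

$$\max_{x\in X}F(x),\qquad F(x)=\min_{(\tilde a,\tilde b)\in\mathcal U}\ \sum_{i=1}^m\frac{a_{i0}+\sum_j \tilde a_{ij}x_j}{b_{i0}+\sum_j \tilde b_{ij}x_j}.\tag{RFP}$$

We adopt the standing assumptions of Mehmanchi et al. (2020).

**Assumption 1.** *The data are integers. For every $x\in X$ and every scenario, the numerators are nonnegative and the denominators are positive.*

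We write $L$ for the largest bit length in the data and $[k]$ for $\{1,\dots,k\}$.

### 1.1. Relevant Literature

**1.1.1. Fractional Programming.** Single-ratio FP reduces to linear optimization over $X$ (Megiddo 1979), whereas two ratios already make the unconstrained problem NP-hard (Prokopyev et al. 2005). Hence, NP-hardness does not distinguish the nominal and robust multiple-ratio problems. Counting calls to a nominal solver does.

**1.1.2. Robust Optimization.** Bertsimas and Sim (2003) reduce a linear 0-1 problem with budgeted cost uncertainty to $n+1$ nominal problems, and Lee and Kwon (2014) lower this count. Mehmanchi et al. (2020, theorems 1 and 2) obtain polynomial reductions for single-ratio RFP. For multiple ratios, they give mixed-integer formulations and observe experimentally that joint uncertainty is harder than disjoint uncertainty. Tan and Gao (2026) prove polynomial lower bounds on parameter enumeration in min-max-min problems. We know of no earlier lower bound on the number of multiple-ratio solver calls needed for RFP.

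**1.1.3. Related Techniques.** Our reductions replace an inequality by a few equations, as in Hansen and Podolskii (2010) and Nederlof et al. (2012). Our adversary hides one additional feasible point, as in the lower bounds of Lee et al. (2008) for linear oracles. To analyze nonlinear queries, we use decoupling, a standard tool for random sums on algebraic sets (Costello et al. 2006, Fox et al. 2023, Grebennikov and Kwan 2025). The repeated doubling behind Lemma 2 is inspired by Bukh (2008).

### 1.2. Structure and Contributions of This Paper

All results concern a fixed number $m$ of ratios and hold under Assumption 1.

- In Section 2, we define the uncertainty sets and the oracle model.
- In Section 3, we solve RFP under the three joint sets with polynomially many nominal problems having $m+1$ ratios. For $m=2$, we remove the additional ratio.
- In Section 4, we prove our main result: for $m\ge3$, no polynomial black-box reduction can avoid the additional ratio.

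## 2. Model of Data Uncertainty

For $j\in[n]$, the coefficients satisfy $|\tilde a_{ij}-a_{ij}|\le d^a_{ij}$ and $|\tilde b_{ij}-b_{ij}|\le d^b_{ij}$. Each ratio has its own integer budget or budgets. Thus, $F=\sum_iF_i$, where $F_i$ is the worst-case value of ratio $i$.

### 2.1. Disjoint and Joint Uncertainty Sets

The *disjoint* set has separate budgets for the number of deviating coefficients in each numerator and each denominator. The three *joint* sets are those of Mehmanchi et al. (2020, theorem 2).

- *Shared ratio budget.* At most $\Gamma_i$ coefficients of ratio $i$ deviate.
- *Matched sets.* The numerator and denominator of ratio $i$ deviate on the same set of at most $\Gamma_i$ indices.
- *Matched effects.* In addition, $(\tilde a_{ij}-a_{ij},\tilde b_{ij}-b_{ij})$ is a multiple of $(d^a_{ij},d^b_{ij})$.

In the matched models, an index uses one unit of budget, as in propositions 5 and 6 of that paper. If either deviation of an index is zero, we set both to zero.

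### 2.2. Nominal Oracles

A *$k$-ratio oracle* receives affine functions $A_i,B_i$, $i\in[k]$. If every $B_i$ is positive on $X$, the query is *legal*, and the oracle returns a maximizer of $\sum_iA_i/B_i$ over $X$. Otherwise, it reports an error.

An algorithm knows the data, accesses $X$ only through the oracle, and must work however ties are broken. Our lower bound allows arbitrary real coefficients in the queries and unlimited computation between them.

## 3. Reductions to Nominal Problems

We first show that $F$ is nominal on each of polynomially many hyperplanes that cover $X$.

**Proposition 1.** *Fix $m$ and a joint set. In time polynomial in $n$ and $L$, one can compute a list of tuples $(e,A_1,B_1,\dots,A_m,B_m)$ of integer affine functions such that:*

*(a) every $B_i$ is at least one on $\{0,1\}^n$;*

*(b) $F(x)=\sum_iA_i(x)/B_i(x)$ whenever $x\in X$ and $e(x)=0$;*

*(c) every $x\in X$ satisfies $e(x)=0$ for some tuple.*

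**Proof.** Fix a ratio and omit its index from the data. For $x\in X$, the value $F_i(x)$ is the unique $\mu\ge0$ at which the minimum over scenarios of "numerator minus $\mu$ times denominator" is zero.

This minimum is attained by applying changes $(\delta^a,\delta^b)$ to individual indices $j$. The candidate changes are:

- $(-d^a_j,0)$ and $(0,d^b_j)$ for a shared budget;
- $(-d^a_j,d^b_j)$ for matched sets;
- $\pm(d^a_j,d^b_j)$ for matched effects, with the sign that makes $\mu\delta^b-\delta^a\ge0$.

Among the changes with $x_j=1$, the adversary applies the $\Gamma$ with largest $\mu\delta^b-\delta^a$, or all of them if there are fewer.

Split $[0,(n+1)2^L]$ into $O(n^2)$ closed intervals, on each of which one choice of signs and one ordering of the changes are valid. For an interval $[\mu',\mu'']$ and a prefix of its ordering, let $A/B$ result from applying the whole prefix. Consider the conditions

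$$B(x)\ge1,\qquad \mu'B(x)\le A(x)\le\mu''B(x),$$

together with the condition that exactly $\Gamma$ changes in the prefix have $x_j=1$ (at most $\Gamma$ for the full ordering). For $x\in X$, these conditions imply $F_i(x)=A(x)/B(x)$. Every $x\in X$ satisfies them for an interval containing $F_i(x)$ and a suitable prefix.

The conditions consist of at most five inequalities $D(x)\ge1$, with $D$ integer and affine. Obtain $D_t$ by rounding down the coefficients of $D/2^t$. Then $D=2^tD_t+R_t$, where $R_t$ has nonnegative coefficients. On the cube, $D_t\le2D_{t+1}+n+1$, and $D_t\le0$ once $t$ exceeds the bit length of $D$.

Taking the last $t$ with $D_t(x)\ge1$ shows that $D(x)\ge1$ if and only if $D_t(x)=v$ for some $t$ and some $v\in[n+1]$. On that hyperplane, $D$ agrees with $2^tv+R_t$, which is at least one on the entire cube. We use this function in place of the denominator when $D=B$.

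Finally, enumerate the intervals, prefixes, and equations for all $m$ ratios. Merge each resulting system into one equation $e=0$ by multiplying its equations by successive powers of a sufficiently large integer. □

**Theorem 1.** *For fixed $m$ and each joint set, RFP can be solved exactly in polynomial time with polynomially many legal calls to an $(m+1)$-ratio oracle. For $m=2$, a two-ratio oracle suffices.*

**Proof.** For each tuple, choose $\eta>0$ with $\eta|e|\le1/2$ on the cube, and maximize

$$\frac{A_1+Me}{B_1}+\sum_{i=2}^m\frac{A_i}{B_i}-\frac{Me}{B_1-\eta e}=\sum_{i=1}^m\frac{A_i}{B_i}-\frac{M\eta e^2}{B_1(B_1-\eta e)}.$$

For large $M$, this is negative wherever $e\ne0$. Because $F\ge0$, the pointwise maximum of these objectives on $X$ is $F$.

Now let $m=2$. For a target value $t$, put

$$Q=(A_1-tB_1)B_2+(A_2+Me)(B_1-Me).$$

For large $M$ and $x\in X$, we have $Q(x)\ge0$ exactly when $e(x)=0$ and $F(x)\ge t$. Choose a new $\eta>0$ so small that $\hat B=B_2+\eta(B_1-Me)$ is positive on the cube, and let $\hat A=(A_2+Me)/\eta$. Then

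$$\frac{A_1-tB_1-\hat A}{\hat B}+\frac{\hat A}{B_2}=\frac{Q}{\hat BB_2}.\tag{1}$$

Thus, one two-ratio call per tuple decides whether the target is attainable and, if so, finds a point attaining it. The values of $F$ are rationals of polynomial bit length, so binary search finds an exact optimum. All multipliers can be chosen with polynomial bit length. □

**Remark 1.** Under disjoint uncertainty, proposition 3 of Mehmanchi et al. (2020), applied to singleton feasible sets, expresses each $F_i$ as a maximum of $(n+1)^2$ nominal ratios. Hence, $(n+1)^{2m}$ calls to an $m$-ratio oracle suffice for every $m$.

## 4. Lower Bound for Three or More Ratios

Identity (1) enforces an equation by making two ratios nearly cancel. We show that an $m$-ratio query cannot enforce a long equation without such cancellation. For $m\ge3$, the cancellation prevents the query from imitating the rest of the objective.

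Let $s$ be a sufficiently large integer, and set

$$d=2m,\quad r=\tbinom{3m-1}{m}-1,\quad K_0=d(25m^2+1),\quad K_1=4dr(K_0+1),$$

$$H=2^s,\quad \epsilon=H^{-c_1},\quad\theta=H^{-c_2},\quad K_2=c_3s^2,\quad N=2^{c_4s^2}-1.$$

The integers $c_1,\dots,c_4$ depend only on $m$ and are chosen sufficiently large, in this order. The letter $C$ denotes constants that depend on $m$ but not on these choices. Vectors carry the maximum norm, and polynomials carry the Euclidean norm of their coefficients.

For a column vector $v=(A,B)\in\mathbb R^d$ and a row vector $(p,q)\in\mathbb R^d$, define

$$G(v)=\sum_{i=1}^m\frac{A_i}{B_i},\qquad f(p,q)=\sum_{i=1}^mq_i\prod_{l\ne i}p_l.$$

The gradient of $G$ is never zero, and $f(\nabla G(v))=-G(v)/\prod_iB_i$.

### 4.1. Hard Instances

Let $P=40mH$. A *direction* is a row vector $u=(p,q)$ with

$$p_i\in P+[H],\qquad q_i=\rho_ip_i,\qquad \rho_1,\dots,\rho_{m-1}\in[H],\qquad\rho_m=-\sum_{i<m}\rho_i.$$

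Then $f(u)=0$, and the entries of $u$ are nonzero integers of absolute value at most $H^3$. Put $\pi_i=\prod_{l\ne i}p_l$.

Let $E=[d]\times\{0,\dots,3s\}\times[3]$, and let $\mathbf e_a$ be the $a$th unit vector. Let $V$ be the $d\times E$ matrix whose columns $(a,t,1)$ and $(a,t,2)$ equal $2^t\mathbf e_a$ and whose column $(a,t,3)$ equals $-2^t\mathbf e_a$. The set $W_u\subseteq\{0,1\}^E$ consists of:

- the indicators of the pairs $\{(a,t,1),(a,t,3)\}$ and $\{(a,t,2),(a,t,3)\}$;
- the indicators of the triples $\{(a,t,1),(a,t,2),(a,t+1,3)\}$ for $t<3s$;
- for each $a\ge2$, one vector $w$ with $Vw=u_1\mathbf e_a-u_a\mathbf e_1$, given by binary expansion.

Every $w\in W_u$ is nonzero and satisfies $uVw=0$. All sets $W_u$ have the same size $W=O(s)$.

A point of the *ground set* $\mathcal G\subseteq\{0,1\}^n$ has four parts:

1. a direction $u$, stored through the binary expansions of $\pi_i-P^{m-1}$ and $|\rho_i|\pi_i$, which determine it;
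2. $K=K_1K_2$ *cells*, grouped into $K_1$ *blocks* of size $K_2$, where each cell has one binary register for each element of $E$, holding any integer in $\{0,\dots,N\}$;
3. two arbitrary strings $z,z'\in\{0,1\}^{s^2}$;
4. two variables equal to one.

Thus, $n=\Theta(s^5)$. We call the first two parts the *payload* $y$ and write the point as $(y,z,z')$. Let $h(y)\in\mathbb Z^d$ be the sum, over all registers, of the content times the corresponding column of $V$. Define

$$X_0=\{(y,z,z')\in\mathcal G:\ z\ne z'\ \text{ or }\ uh(y)<0\}.$$

The *hidden point* $x^*=(y,z,z)$ is drawn as follows. Choose $u$ and $z$ independently and uniformly. In each cell, independently choose a uniform *tag* $\tau\in[N]$ and a uniform $w\in W_u$, and fill the registers with $\tau w$. Then $uh(y)=0$. Probabilities over payloads refer to this distribution.

**Proposition 2.** *For $m\ge2$ and each joint set, there are data with $L=O(s^2)$, $\Gamma_1=1$, and $\Gamma_i=0$ for $i>1$ such that Assumption 1 holds on $\mathcal G$ and every hidden point satisfies $F(x^*)>\max_{X_0}F$.*

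**Proof.** For a large integer $R$, define the affine functions

$$\alpha_i=-R\rho_i\pi_i+h_i,\qquad\beta_i=R\pi_i+h_{m+i}.$$

Because $\sum_i\rho_i=0$,

$$\sum_i\frac{\alpha_i}{\beta_i}=\sum_i\frac{h_i+\rho_ih_{m+i}}{\beta_i}=\frac{uh}{Rp_1\cdots p_m}+O\!\left(\frac{2^{O(s^2)}}{R^2}\right).\tag{2}$$

Put $\bar\beta=RP^{m-1}$ and $\gamma=1/(R(2P)^m)$. Choose $R=2^{O(s^2)}$ so that, on $\mathcal G$, the error in (2) is at most $\gamma/4$, $\alpha_1<0$, and $0.99\bar\beta\le\beta_i\le1.04\bar\beta$. The lower bound on $\beta_i$ can be ensured on the entire cube.

Read $z,z'$ as binary integers. Let $e=R'(z-z')$ for a large integer $R'$, and let $\Delta=0.9\bar\beta$, an even integer. We will choose the data so that, for a number $\kappa$,

$$F-m\kappa=\min\left\{\frac{\alpha_1+3e}{\beta_1},\frac{\alpha_1+3e}{\beta_1+\Delta}\right\}+\frac{\alpha_2-2e}{\beta_2}+\sum_{i\ge3}\frac{\alpha_i}{\beta_i}.\tag{3}$$

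If $e=0$, then (3) equals (2). It is therefore at least $-\gamma/4$ when $uh=0$ and at most $-3\gamma/4$ when $uh<0$. Moreover,

$$\frac3{\beta_1+\Delta}-\frac2{\beta_2}<-\frac{0.3}{\bar\beta},\qquad\frac3{\beta_1}-\frac2{\beta_2}>\frac{0.3}{\bar\beta}.$$

Hence, a suitable $R'=2^{O(s^2)}$ makes (3) at most $-1$ whenever $e\ne0$.

To realize (3), add $\kappa\beta_i$ to numerator $i$, with $\kappa=2^{O(s^2)}$ an integer large enough to make all numerators positive on the cube. With $\hat\alpha=\alpha_1+3e+\kappa\beta_1$, we need

$$F_1=\min\left\{\frac{\hat\alpha}{\beta_1},\frac{\hat\alpha+\kappa\Delta}{\beta_1+\Delta}\right\}.$$

Table 1 achieves this by placing deviations only on the variables equal to one. In every scenario, the first numerator is at least $\hat\alpha$, and the first denominator is at least $\beta_1-\Delta-2>0$. □

**Table 1.** The First Ratio

| Uncertainty set | Nominal numerator | Nominal denominator | Deviations $(d^a,d^b)$ |
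|---|---|---|---|
| Shared ratio budget | $\hat\alpha+\kappa\Delta$ | $\beta_1$ | $(\kappa\Delta,\Delta)$ |
| Matched sets | $\hat\alpha+\kappa\Delta+1$ | $\beta_1-1$ | $(\kappa\Delta+1,1)$ and $(1,\Delta+1)$ |
| Matched effects | $\hat\alpha+\kappa\Delta/2$ | $\beta_1+\Delta/2$ | $(\kappa\Delta/2,\Delta/2)$ |

### 4.2. Queries That Expose the Hidden Point

A query *exposes* $x^*$ if it is legal on $X_0$ and, on $X_0\cup\{x^*\}$, it is either illegal or uniquely maximized by $x^*$.

**Proposition 3.** *Suppose that an $m$-ratio query exposes $x^*$ with probability at least $H^{-1/3}$. Then there are an affine map $\ell$ from payloads to $\mathbb R^d$, numbers $\omega_i\ge0$, and vectors $\zeta,\zeta'$ with $|\zeta_{m+i}|,|\zeta'_{m+i}|\le\epsilon\omega_i$ such that the open sets*

$$\Omega=\{(A,B):B_i>\omega_i\text{ for all }i\},$$

$$\Omega^+=\{v\in\Omega:(-1)^{a+b}G(v+a\zeta+b\zeta')>0\text{ for all }a,b\in\{0,1\}\}$$

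*have the following properties:*

*(a) $\ell(y)\in\Omega$ for every payload $y$;*

*(b) $G(\ell(y))<0$ whenever $uh(y)<0$;*

*(c) more than a $2m/H$ fraction of the directions are good, meaning that $\Pr(\ell(y)\in\Omega^+\mid u)\ge1/H$.*

**Proof.** Write the part of the query's denominator $B_i$ that depends on $(z,z')$ as a constant plus a nonnegative combination of $2s^2$ literals. Here, a literal is a variable or its complement.

Call $z$ *regular* if, for every $i$, one of these literals is true at $(z,z)$. At most $m$ strings are not regular. For regular $z$, let $\omega_i(z)$ be the largest weight of a true literal. Falsifying that literal produces a point of $X_0$, so

$$B_i(y,z,z)>\omega_i(z)\quad\text{for every payload }y.\tag{4}$$

In particular, an exposed point with regular $z$ has positive denominators and beats all of $X_0$. Subtract a constant from the query, absorbing it into the first numerator, so that the query is negative on $X_0$ and positive at all these points.

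The *type* of a regular string records, for each $i$, a literal attaining $\omega_i(z)$. If $\omega_i(z)>0$, it also records the total weight of true literals in each half of $(z,z)$, rounded down to a multiple of $\epsilon\omega_i(z)$. There are $H^{O(1)}$ types. Discarding the irregular strings and the types with fewer than $H$ members loses probability at most $H^{O(1)}2^{-s^2}$.

Some remaining type therefore has conditional exposure probability at least $H^{-1/3}/2$. By Cauchy–Schwarz, two independent members of this type are both exposed, with the same payload, with probability at least $H^{-2/3}/4$. They coincide with probability at most $1/H$. Hence, there are fixed $z\ne z'$ of one type such that $(y,z,z)$ and $(y,z',z')$ are both exposed with probability at least $H^{-3/4}$.

Let $\ell(y)$ list the query's numerators and denominators at $(y,z,z)$, and let $\omega_i=\omega_i(z)$. Let $\zeta$ and $\zeta'$ be the changes caused by replacing the first and second copies of $z$, respectively, by $z'$. Equality of types gives the bounds on these vectors.

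Property (a) is (4), and (b) follows from the definition of $X_0$. Both mixed points lie in $X_0$, so $\Pr(\ell(y)\in\Omega^+)\ge H^{-3/4}$. The fraction of good directions is thus at least $H^{-3/4}-H^{-1}>2m/H$. □

Fix these objects until the end of Section 4.4. Note that $\zeta\ne0$, because $\Omega^+\ne\emptyset$. For a row vector $\nu$, put

$$\langle\nu,\zeta\rangle_i=\nu_i\zeta_i+\nu_{m+i}\zeta_{m+i},\qquad\Sigma(\nu)=\sum_i\bigl(|\langle\nu,\zeta\rangle_i|+|\langle\nu,\zeta'\rangle_i|\bigr).$$

We call $\nu$ *balanced* if

$$\nu\ne0,\qquad f(\nu)=0,\qquad|\nu\zeta|,\,|\nu\zeta'|\le6\epsilon\,\Sigma(\nu).\tag{5}$$

The last condition says that the contributions of the ratios nearly cancel. Nonzero multiples of balanced vectors are balanced.

### 4.3. Linearizing the Query

We next show that good directions are close to the images of balanced vectors under a single linear map. The difficulty is that $\ell$ may weight the bits of a register arbitrarily, so it need not be a function of $u$ and $h$.

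We repeatedly use a consequence of Cramer's rule. If a basis of the span of a compact set is chosen from that set with maximum volume, then every member of the set has coordinates in $[-1,1]$.

The first lemma is proved in Appendix A.

**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be independent, finitely supported random vectors, where $k>K_0$. Suppose that, for fixed vectors $v_0,\sigma$ and some $\delta_0>0$,*

$$\Pr\Bigl(v_0+\sum_b\xi_b\in\Omega^+\Bigr)\ge\delta_0,\qquad v_0+\sigma+\sum_b\xi_b\in\Omega\setminus\Omega^+\ \text{ always}.$$

*Then there is a balanced $\nu$ such that, for all but at most $K_0$ indices $b$, some interval of length $C|\nu\sigma|$ contains $\nu\xi_b$ with probability at least $3^{-k}\delta_0^{2^k}$.*

**Lemma 2.** *If a row vector $\phi\in\mathbb R^E$ satisfies $|\phi w|\le1$ for all $w\in W_u$, then $\|\phi-\lambda uV\|\le H^C$ for some real $\lambda$.*

**Proof.** Let $\psi_a=\phi_{(a,0,1)}$, and let $D_t$ be the largest absolute entry of $\phi-\psi V$ at level $t$. The pairs and triples give $D_0\le2$ and $D_{t+1}\le2D_t+2$. Thus, $\|\phi-\psi V\|\le4H^3$. The remaining members of $W_u$ then give $|u_1\psi_a-u_a\psi_1|\le H^C$. Take $\lambda=\psi_1/u_1$. □

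**Proposition 4.** *For any good directions $u^1,\dots,u^r$, there are balanced vectors $\nu^1,\dots,\nu^r$ and a $d\times d$ matrix $T$ such that $\|\nu^jT-u^j\|\le\epsilon$ for all $j$.*

**Proof.** For a cell $c$, let $M_c(\tau)$ be the $d\times E$ matrix whose columns are the contributions to $\ell$ of its registers when they hold $\tau$. A cell filled with $\tau w$ contributes $M_c(\tau)w$.

After a small generic perturbation of the register coefficients, every difference $M_c(\tau)-M_c(\tau')$ with $\tau\ne\tau'$ has rank $d$. Properties (a) and (b) and the goodness of the $u^j$ persist, because they rest on finitely many strict inequalities. Set

$$\delta=3^{-K_1}(2K_1H)^{-2^{K_1}},\qquad\Lambda=(4K_2/\delta)^{rW}=2^{O(s^2)}.$$

*Step 1: Choosing a scale.* Call $\nu$ *coarse in cell $c$* if all but at most $N/(2d)$ tags can be split into at most $\Lambda$ classes, within each of which

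$$\|\nu(M_c(\tau)-M_c(\tau'))\|\le1.$$

Let $\mathcal C$ be the set of vectors that are coarse in all but at most $K/(2d)$ cells. It is closed and contains a neighborhood of zero. It is also bounded: for large $c_4$, some class contains two tags, and their difference matrix has rank $d$.

Choose a maximum-volume basis from $\mathcal C$. All $d$ basis vectors are coarse in at least $K/2$ cells. In each such cell, at least $N/2$ tags fall into at most $\Lambda^d$ common classes. Subdivide these classes so that the displayed norm is at most $\theta$ for every basis vector. For large $c_4$, the number of classes is at most

$$\Lambda^d(1+1/\theta)^{d|E|}\le N/4.$$

Hence, at least $N/4$ tags $\tau$ in the cell have a *partner*, that is, a tag $\tau'\ne\tau$ with

$$\|\nu(M_c(\tau')-M_c(\tau))\|\le d\theta\quad\text{for all }\nu\in\mathcal C.\tag{6}$$

*Step 2: Choosing the balanced vectors.* Condition on $u=u^j$. The probability that no cell has a tag with a partner is at most $(3/4)^{K/2}\le1/(2H)$. We can therefore fix the contents of one block so that it contains such a tag and the conditional probability of $\ell(y)\in\Omega^+$ is at least $1/(2K_1H)$.

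Suppose the cell in question holds $\tau w$, and let $\tau'$ be a partner of $\tau$. The entries of $u^jV$ are nonzero and $u^jVw=0$, so both signs occur on the support of $w$. Changing a suitable register from $\tau$ to $\tau'$ thus makes $u^jh<0$, whatever is drawn in the other blocks. Let $\sigma$ be the resulting change in $\ell$.

By Proposition 3(a) and (b), Lemma 1 applies to the contributions $\xi_b$ of the other blocks. Scale the resulting balanced vector $\nu^j$ so that $\nu^j\notin\mathcal C$ and $\nu^j/2\in\mathcal C$. Then (6) gives $|\nu^j\sigma|\le2d\theta$. Apart from at most $K_0+1$ exceptional blocks, each block $b$ therefore has an interval $I_b$ of length $C\theta$ with

$$\Pr(\nu^j\xi_b\in I_b)\ge\delta.$$

*Step 3: Passing from blocks to cells.* Partition the real line into half-open bins of this same length. Call a bin *light* for $(c,j)$ if it contains $\nu^jM_c(\tau)w$ with probability less than $\delta/(4K_2)$. At most $4K_2/\delta$ bins are not light. Let $\chi_{cj}$ be the total probability of the light bins.

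Consider a nonexceptional block. Given all its cells except $c$, the event $\nu^j\xi_b\in I_b$ confines the contribution of $c$ to two bins. Hence, this event occurs with some cell in a light bin with probability at most $\delta/2$. By independence, $\prod_{c\in b}(1-\chi_{cj})\ge\delta/2$, and so

$$\sum_{c\in b}\chi_{cj}\le\ln(2/\delta).$$

Call a cell *bad* if, for some $j$, its block is exceptional or $\chi_{cj}>1/(2drW)$. Since $W\ln(2/\delta)\le Cs^2$, for large $c_3$ the number of bad cells is at most

$$r\bigl((K_0+1)K_2+2drWK_1\ln(2/\delta)\bigr)\le\frac K{2d}.$$

In any other cell, all but at most $N/(2d)$ tags avoid the light bins for every $j$ and every $w\in W_{u^j}$. Classify these tags by their $rW$ bins. This gives at most $\Lambda$ classes.

Because $\nu^j\notin\mathcal C$, it fails to be coarse in some cell that is not bad. Two tags from one class of that cell therefore yield a difference matrix $Z^j$ with

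$$\|\nu^jZ^j\|>1,\qquad|\nu^lZ^jw|\le C\theta\quad\text{for all }l\in[r],\ w\in W_{u^l}.\tag{7}$$

*Step 4: Constructing $T$.* Let $Z=\sum_jt_jZ^j$ with independent uniform $t_j\in[0,1]$. For each $j$, conditioning on the other coefficients gives

$$\Pr\bigl(\|\nu^jZ\|<1/(4r)\bigr)\le1/(2r).$$

Fix $Z$ for which none of these events occurs. By (7) and Lemma 2, there are numbers $\lambda_j$ with

$$\|\nu^jZ-\lambda_ju^jV\|\le\theta H^C.$$

Since $\|u^jV\|\le H^6$, we have $|\lambda_j|\ge H^{-7}$ for large $c_2$. Let $T$ consist of the columns $(a,0,1)$ of $Z$. The corresponding columns of $V$ form the identity matrix, so

$$\|(\nu^j/\lambda_j)T-u^j\|\le\theta H^{C+7}\le\epsilon.$$

The vectors $\nu^j/\lambda_j$ are balanced, which completes the proof. □

### 4.4. Rigidity of Three or More Ratios

**Lemma 3.** *Every set containing more than a $2m/H$ fraction of the directions contains $u^1,\dots,u^r$ such that*

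$$\operatorname{dist}(g,\mathbb Rf)\le H^C\max_j|g(u^j)|,\qquad\|\phi\|\le H^C\max_j|\phi(u^j)|\tag{8}$$

*for every homogeneous polynomial $g$ of degree $m$ and every linear form $\phi$.*

**Proof.** The polynomial $f$ is irreducible over $\mathbb C$, because it is linear in $q$ and its coefficients have no common factor. The substitution $q_i=\rho_ip_i$ with $\sum_i\rho_i=0$ parametrizes its zeros with $\prod_ip_i\ne0$. Thus, if $g\notin\mathbb Rf$, the substitution turns $g$ into a nonzero polynomial of degree at most $2m$.

A nonzero polynomial of degree $t$ vanishes on at most a $t/H$ fraction of a product of $H$-element sets (Schwartz 1980). Hence, only multiples of $f$ vanish on the given set. The space of possible $g$ has dimension $r+1$, so some $r$ directions in the set have the same property. If $\phi$ vanishes on them, then $\phi^m\in\mathbb Rf$, which forces $\phi=0$.

Both evaluation matrices have constant size and integer entries of absolute value at most $H^C$. The product of the squares of their nonzero singular values is a positive integer. Each such singular value is therefore at least $H^{-C}$, which gives (8). □

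The next lemma is the only place where $m\ge3$ is needed.

**Lemma 4.** *For $m\ge3$, there is $c>0$ with the following property. Let $S=(P_1,\dots,P_m,Q_1,\dots,Q_m)$ be an invertible linear map of $\mathbb R^d$ with $\operatorname{dist}(f\circ S,\mathbb Rf)\le c\|f\circ S\|$. Then*

$$\Bigl\|\sum_i\phi_i\Bigr\|\ge c\sum_i\|\phi_i\|\quad\text{for all }\phi_i\in\operatorname{span}(P_i,Q_i).$$

**Proof.** Otherwise, take counterexamples with $c\to0$. Suitable multiples of $f\circ S$ then converge to $f$. Orthonormalize each pair $(P_i,Q_i)$, in this order, to obtain $(\hat P_i,\hat Q_i)$. Pass to a subsequence on which these forms converge.

The $(q,q)$ block of the Hessian of $f$ is zero. Its $(p,q)$ block has zero diagonal and off-diagonal entries $p_1\cdots p_m/(p_ip_l)$. Consequently,

$$\det\nabla^2f=\pm(m-1)^2(p_1\cdots p_m)^{2m-4}.$$

The Hessian determinant of any multiple of $f\circ S$ is therefore proportional to $(\hat P_1\cdots\hat P_m)^{2m-4}$. Proportionality passes to the limit, where both polynomials are nonzero. Because $2m-4>0$, unique factorization gives $\hat P_i\to\pm p_i$ after renumbering the pairs.

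On $\ker\hat P_i$, the polynomial $f\circ S$ is proportional to $\hat Q_i\prod_{l\ne i}\hat P_l$. Compose with the orthogonal projection onto this kernel and take limits. On $\{p_i=0\}$ we have $f=q_i\prod_{l\ne i}p_l$, and the limit of $\hat Q_i$ is orthogonal to $p_i$. Hence, $\hat Q_i\to\pm q_i$.

The planes $\operatorname{span}(P_i,Q_i)$ thus converge to mutually orthogonal planes. This contradicts the failure of the inequality as $c\to0$. □

**Proposition 5.** *For $m\ge3$, every $m$-ratio query exposes $x^*$ with probability less than $H^{-1/3}$.*

**Proof.** Suppose not. Use Proposition 3 and Lemma 3 to choose good directions satisfying (8), and apply Proposition 4. Put $\tilde u^j=\nu^jT$. For large $c_1$, (8) implies

$$\|\phi\|\le2H^C\max_j|\phi(\tilde u^j)|\quad\text{for every linear form }\phi.\tag{9}$$

The vectors $\tilde u^j$ therefore span $\mathbb R^d$, and $T$ is invertible.

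Let $S(u)=uT^{-1}$ and $g=f\circ S$. Then $g(\tilde u^j)=f(\nu^j)=0$, so $|g(u^j)|\le\epsilon H^C\|g\|$. By (8), Lemma 4 applies when $c_1$ is large.

Define the linear forms $\phi_i(u)=\langle S(u),\zeta\rangle_i$ and $\phi'_i(u)=\langle S(u),\zeta'\rangle_i$. Both lie in $\operatorname{span}(P_i,Q_i)$. The sum $\Sigma^*=\sum_i(\|\phi_i\|+\|\phi'_i\|)$ is positive, because $\zeta\ne0$ and $S$ is invertible. Also, $\Sigma(\nu^j)\le CH^3\Sigma^*$. Lemma 4, followed by (9) and (5), yields

$$c\Sigma^*\le\Bigl\|\sum_i\phi_i\Bigr\|+\Bigl\|\sum_i\phi'_i\Bigr\|\le\epsilon H^C\Sigma^*.$$

This is impossible for large $c_1$. □

### 4.5. The Oracle Lower Bound

**Theorem 2.** *Fix $m\ge3$ and any of the three joint sets. For every sufficiently large $s$, there are data with $n=\Theta(s^5)$, $L=O(s^2)$, $\Gamma_1=1$, and $\Gamma_i=0$ for $i>1$ that have the following property. Suppose a randomized algorithm finds an optimal solution of RFP with probability at least $1/2$ for every $X$ satisfying Assumption 1. Then, in the worst case, it makes at least*

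$$2^{s/3}/4=2^{\Omega(n^{1/5})}$$

*calls to an $m$-ratio oracle.*

**Proof.** Use the data of Proposition 2 and let $X=X_0\cup\{x^*\}$. The unique optimum is $x^*$. Fix an oracle for $X_0$. An oracle for $X$ may give the same answer to every query that does not expose $x^*$, and we use one that does so.

Suppose the algorithm makes at most $t$ calls. Fix its random choices and run it on $X_0$. The queries and output of this run do not depend on $x^*$. Unless one of these queries exposes $x^*$, the run on $X$ is identical. Its output equals $x^*$ with probability at most $2^{-s^2}$.

By Proposition 5, the probability of success is at most $tH^{-1/3}+2^{-s^2}$. Averaging over the algorithm's random choices gives $t\ge H^{1/3}/4$. □

**Corollary 1.** *Fix $m$ and a joint set. Under Assumption 1, the least $k$ for which $m$-ratio RFP can be solved with $\operatorname{poly}(n,L)$ calls to a $k$-ratio oracle is $m$ if $m\le2$, and $m+1$ if $m\ge3$.*

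**Proof.** The case $m=1$ is theorem 2 of Mehmanchi et al. (2020), run to a precision that separates distinct objective values. In view of Theorems 1 and 2, it remains to exclude $k=1$ for $m=2$.

Let a query $A/B$ be legal on $X_0$, with maximum $t$ there. For $z\ne z'$,

$$(y,z,z)+(y,z',z')=(y,z,z')+(y,z',z),$$

and both points on the right lie in $X_0$. Hence, for each $y$, each of the inequalities $B\le0$ and $A-tB>0$ holds at no more than one point $(y,z,z)$. The exposure probability is at most $2^{1-s^2}$, and the argument of Theorem 2 applies. □

**Remark 2.** The proof of Proposition 2 gives a gap of at least $\gamma/2=2^{-O(s^2)}$. Theorem 2 therefore also excludes algorithms that achieve additive error $\varepsilon$ with $\operatorname{poly}(n,L,\log(1/\varepsilon))$ calls to an $m$-ratio oracle.

## 5. Conclusion

For a fixed number of ratios, an exact nominal solver can handle disjoint budgeted uncertainty with polynomially many calls. Under the three joint sets studied here, the same is true for one or two ratios. From three ratios on, the solver must accept one more ratio than the robust problem has, and one more is enough.

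The lower bound concerns black-box access to general feasible sets, with coefficients of superpolynomial magnitude and exact or high-accuracy solutions. It does not restrict methods that inspect a description of $X$ or add constraints to it. We have not determined the best exponent in Theorem 2, nor have we treated the set in which one budget is shared by all numerators.

## Appendix A. Proof of Lemma 1

A *box* with *edges* $v_1,\dots,v_k$ is the family of vertices $v_0+\sum_{b\in I}v_b$, $I\subseteq[k]$.

**Lemma A.1.** *Let $\Phi$ be a polynomial of degree at most $t$ on $\mathbb R^d$ that is nonzero at some vertex of a box with more than $dt^2$ edges. There are a vertex $v$ and a set $J$ of all but at most $dt^2$ edge indices such that $\Phi$ has no zero on*

$$v+c\operatorname{conv}\{\pm v_b:b\in J\},$$

*where $c>0$ depends only on $d$ and $t$.*

**Proof.** Remove $t^2$ successive *layers* of edges, each a maximum-volume basis of the span of the edges still present. Let $J$ index the remaining edges. If they are all zero, there is nothing to prove. Otherwise, let $\mu$ be the maximum of $|\Phi|$ over the vertices.

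We claim that, for every vertex $v$ and all edges $w_1,\dots,w_j$ outside the first $(t-j+1)t$ layers, with repetitions allowed,

$$|\nabla^j\Phi(v)[w_1,\dots,w_j]|=O_{d,t}(\mu).$$

Use downward induction on $j=t,\dots,1$. Choose one edge from each of the $j$ layers following the first $(t-j)t$. Take the mixed finite difference of $\Phi$ at $v$ along these edges, with signs that keep all points in the box. Its absolute value is at most $2^j\mu$.

By Taylor's formula, this difference equals the corresponding $j$th derivative, up to sign, plus a bounded combination of higher derivatives along the same edges. The higher derivatives are $O_{d,t}(\mu)$ by induction, and there are none if $j=t$. This bounds the $j$th derivative along the chosen edges. Every later edge has coordinates in $[-1,1]$ in each of these layers, so multilinearity proves the claim.

Finally, expand $\Phi$ at a vertex where $|\Phi|=\mu$. On the stated set, its value changes by $O_{d,t}(c\mu)$, which is less than $\mu$ for small $c$. □

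**Lemma A.2.** *At every boundary point of $\Omega^+$ that lies in $\Omega$, one of the four functions defining $\Omega^+$ vanishes and has a balanced gradient.*

**Proof.** At such a point, all four inequalities hold weakly, and one is tight. Let $v=(A,B)$ be the corresponding translate of the point, so that $G(v)=0$. The vector $\nu=\nabla G(v)$ is nonzero and satisfies $f(\nu)=0$.

After changing the signs of $\zeta,\zeta'$ if necessary, the four translates are $v+a\zeta+b\zeta'$ with $a,b\in\{0,1\}$. Direct subtraction gives

$$G(v+a\zeta+b\zeta')=\sum_i\frac{a\langle\nu,\zeta\rangle_i+b\langle\nu,\zeta'\rangle_i}{1+(a\zeta_{m+i}+b\zeta'_{m+i})/B_i}.$$

Since $B_i>(1-2\epsilon)\omega_i$, this differs from $a\nu\zeta+b\nu\zeta'$ by at most $3\epsilon\Sigma(\nu)$.

The values at $v+\zeta$ and $v+\zeta'$ have one weak sign, and the value at $v+\zeta+\zeta'$ has the other. After possibly negating $\nu$, both $\nu\zeta$ and $\nu\zeta'$ are therefore at least $-3\epsilon\Sigma(\nu)$, while their sum is at most $3\epsilon\Sigma(\nu)$. This proves (5). □

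**Proof of Lemma 1.** Take independent copies $\xi'_b$, and form the box whose vertices are $v_0$ plus a choice of $\xi_b$ or $\xi'_b$ for each $b$. Its edges are $v_b=\xi'_b-\xi_b$. Applying Cauchy–Schwarz once for each index shows that all vertices lie in $\Omega^+$ with probability at least $\delta_0^{2^k}$.

Consider such a box. Apply Lemma A.1 to the product of the functions $B_i-\omega_i$ and the four functions $G(\cdot+a\zeta+b\zeta')$ with their denominators cleared. This polynomial has degree $5m$. By connectedness, we obtain a vertex $v$ and a set $J$ omitting at most $25dm^2$ indices such that

$$v+c\operatorname{conv}\{\pm v_b:b\in J\}\subseteq\Omega^+.$$

Because $v+\sigma\in\Omega$ and $\Omega$ is convex, all points

$$v+\lambda\sigma+c\sum_{b\in J}t_bv_b,\qquad\lambda\ge0,\quad\lambda+\sum_b|t_b|\le1,$$

lie in $\Omega$. Some lie outside $\Omega^+$, since $v+\sigma$ does. Among these, minimize $\lambda+\sum_b|t_b|$.

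At a minimizer, $\lambda>0$. A sufficiently short move in any direction $-\sigma+c'v_b$, with $b\in J$ and $|c'|<c$, lowers this sum and hence enters $\Omega^+$. Lemma A.2 therefore supplies a balanced gradient $\nu'$ with $\nu'(-\sigma+c'v_b)\ge0$ for all these directions. Thus,

$$|\nu'v_b|\le|\nu'\sigma|/c\quad\text{for all }b\in J.\tag{A.1}$$

It remains to remove the dependence of $\nu'$ on the box. Let $J'\subseteq J$ index a maximum-volume basis of the edges in $J$. There are at most $3^k$ possible pairs $(J',J)$. We can thus fix a pair and the values of the edges in $J'$ so that, given these values, the box lies in $\Omega^+$ and produces this pair with probability at least $3^{-k}\delta_0^{2^k}$.

Let $\nu$ be the vector $\nu'$ of one box in this event. In every box of the event, each edge in $J$ has coordinates in $[-1,1]$ with respect to the fixed edges. By (A.1), it satisfies $|\nu v_b|\le d|\nu\sigma|/c$.

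For $b\in J\setminus J'$, the edge $v_b$ is independent of the fixed edges, so this inequality holds unconditionally with probability at least $3^{-k}\delta_0^{2^k}$. Fixing a suitable value of $\xi'_b$ gives the required interval. At most $25dm^2+d=K_0$ indices have been omitted. □
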